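# When Inner Products Reveal Labels: The Computational Threshold for Factoring a Random Gram Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-balanced client sampling in federated learning can be run from the pairwise inner products of the clients' label counts. Fed-CBS treats this Gram matrix as safe to disclose, because it determines the counts only up to a rotation. We determine how many clients it takes to undo the rotation.

Consider a Dirichlet partition with $B$ classes, about $m$ of which carry each client's data. The counts are identifiable from $\tilde O(B)$ clients, and we recover them exactly in polynomial time from $\tilde O(B+m\sqrt B)$ clients. For $m\gg\sqrt B$, we prove a lower bound for low-degree polynomial estimators that matches $m\sqrt B$ up to logarithms, although the Gram matrix is observed without noise.

The threshold is a case of a general law. For a factor with i.i.d. entries whose first non-Gaussian moment has order $k$, it is $B(m/\sqrt B)^{k-2}$. In particular, orthogonal dictionary learning at sparsity $m\gg\sqrt B$ is possible in polynomial time from $\tilde O(m^2)$ samples, with a matching low-degree lower bound.

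## 1. Introduction

A federated learning server can improve training by choosing clients whose pooled data are class-balanced. The label counts needed for this choice are sensitive. Zhang et al. (2023) observed that their imbalance measure, QCID, depends on the $N\times B$ count matrix $A$ only through the dataset sizes and the Gram matrix $S=AA^\top$. Their sampler, Fed-CBS, discloses $S$ to the selecting party. Their Theorem 3.2 argues that this protects the labels, since $AQ$ has the same Gram matrix for every orthogonal $Q$.

Almost no rotation of $A$ is a plausible count matrix, however, so the real question is whether the right rotation can be computed. The same question underlies independent component analysis (ICA), orthogonal dictionary learning and symmetric matrix factorization. The usual route to a lower bound hides one non-Gaussian direction among Gaussian ones and shows that it cannot be detected. That route is closed here, because every direction is non-Gaussian and detection is easy.

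Our contributions are as follows.

- **Reconstruction (Section 3).** We find the hidden rotation in polynomial time from $\tilde O(N^*)$ rows, where $N^*=B\max(1,m/\sqrt B)^{k-2}$. For Dirichlet partitions $k=3$, and we recover every count of every client, up to one global relabeling of the classes.
- **A matching barrier (Section 4).** Below $N^*$, low-degree polynomials cannot estimate even the overlap of four given clients. For a fixed Dirichlet parameter, they cannot improve on a simple regression for any classwise additive statistic of a few clients. This is a provable replacement for the rotation argument.
- **Other models (Section 5).** The same theorems give the threshold for dictionary learning, sign matrices and random set intersections.

The lower bound is unconditional for polynomial estimators. It does not prove hardness for all polynomial-time algorithms.

## 2. Preliminary and Related Work

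We use three definitions. The **count matrix** $A$ records in $A_{nb}$ the number of samples of class $b$ held by client $n$. The sizes $q=A\mathbf 1$ are public.

In the **Dirichlet partition**, $A_{nb}\sim\mathrm{Poisson}(s\,g_{nb})$ independently, where the $g_{nb}$ are i.i.d. $\mathrm{Gamma}(a,1)$. Given $q_n$, row $n$ is multinomial with class proportions drawn from $\mathrm{Dirichlet}(a,\dots,a)$. This is the model of Hsu et al. (2019) with random sizes. We assume that $a,s$ are known and satisfy
$$1/B\le a\le1\le s\le B,\qquad (1+s)^a\le100 .$$
The last condition says that a count is zero with probability at least $1/100$. We call $m=aB$ the effective number of classes per client.

The **standardized matrix** $X$ is $A$ with its entries centered and scaled to variance one. The pairs $(S,q)$ and $(XX^\top,X\mathbf 1)$ are affine functions of each other.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $E_{ij}=e_ie_j^\top$. Asymptotic statements refer to $B\to\infty$.

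### 2.1 Pitfall of the Rotation Argument

Suppose the rows of $A$ generate $\mathbb Z^B$. If $AQ$ is an integer matrix, then so is $Q$, which makes $Q$ a signed permutation. The rotation therefore hides only the names of the classes, and any further protection is computational. Exploiting this observation directly means finding the unit vectors in a rotated copy of $\mathbb Z^B$. The general algorithms we know for that problem take exponential time (Bennett et al., 2023).

### 2.2 Related Work

**Algorithms.** Attacks on rotated data go back at least to Liu et al. (2006). Kueng and Tropp (2021) factor Gram matrices of sign and binary matrices under a condition that requires $N=\Omega(B^2)$. Chen et al. (2022) treat sparse Boolean rows. In dictionary learning, $\tilde O(B)$ samples suffice when $m=O(\sqrt B)$ (Spielman et al., 2012; Adamczak, 2016). Denser coefficients can be handled with more samples (Sun et al., 2017; Schramm and Steurer, 2017). We know of no earlier guarantee of $\tilde O(m^2)$ samples throughout the denser range.

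**Lower bounds.** Mao and Wein (2021) determine the low-degree threshold for one planted vector in a Gaussian subspace. Auddy and Yuan (2023) give an algorithm and a low-degree barrier at about $B^2$ samples for kurtosis-based ICA, in a minimax sense over source distributions. Our bound holds for each i.i.d. source law satisfying Assumption 3.1. It cannot come from testing against Gaussian data, since the variance of the diagonal of $XX^\top$ already reveals the fourth moment. For $N\asymp B$, Barbier et al. (2025) argue by statistical physics and simulation that factorization is hard, and Semerjian (2024) studies low-degree denoising of the product matrix.

**Borrowed ideas.** Our matrix $W$ follows the tensor unfolding of Hopkins et al. (2015). The rounding follows Ma et al. (2016) and Schramm and Steurer (2017), and the final linear program is in the spirit of Spielman et al. (2012). We use the low-degree estimation framework of Schramm and Wein (2022), with a dual certificate as in Sohn and Wein (2025). We build the certificate by expanding in correlations instead of couplings, a device known in statistical mechanics as a skeleton expansion (De Dominicis and Martin, 1964).

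## 3. Methodology

We first identify the parameters that govern the problem. We then estimate the hidden basis and round the estimate to the exact counts.

### 3.1 Non-Gaussianity Measure

Let $X\in\mathbb R^{N\times B}$ have i.i.d. entries distributed as $\xi$, with mean zero and variance one. Let $\pi_1(\xi)=\xi$, and let $\pi_2$ be the orthonormal polynomial of degree two for $\xi$. If $\xi$ takes only two values, $\pi_2$ is omitted throughout.

**Assumption 3.1 (Moments).** There are constants $K\ge1$ and $k\ge3$, and a parameter $a\in[1/B,1]$, such that:

1. $\mathbb E|\sqrt a\,\pi_i(\xi)|^j\le a(Kj)^{Kj}$ for $i=1,2$ and all integers $j\ge2$.
2. The first $k-1$ moments of $\xi$ equal those of $g\sim\mathcal N(0,1)$.
3. The gap $\kappa=\mathbb E\xi^k-\mathbb Eg^k$ satisfies $|\kappa|\ge a^{1-k/2}/K$.

The Dirichlet partition satisfies this with $k=3$ and an absolute $K$ (Appendix A.1). We set
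$$m=aB,\qquad N^*=B\max(1,m/\sqrt B)^{k-2}.$$
Constants $C$ depend only on $K$ and $k$, and may change from line to line.

### 3.2 Deriving the Hidden Basis

Factoring the Gram matrix gives $Y=XQ^\top$ for an unknown orthogonal $Q$. All our constructions commute with rotations, so we describe them with $Q=I$.

Let $\mu_1,\mu_2$ be the empirical measures of two disjoint batches of $n$ rows, and let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^B$. Define
$$W=\frac1{\kappa^2}\iint\langle x,y\rangle^{k-2}\;xx^\top\otimes yy^\top\;d(\mu_1-\mathcal N)(x)\,d(\mu_2-\mathcal N)(y).$$
The Gaussian integrals are explicit. We regard $W$ as a linear map on $B\times B$ matrices. It estimates the projection onto the matrices that are diagonal in the hidden basis,
$$\Pi=\sum_bE_{bb}\otimes E_{bb}.$$

**Theorem 3.2.** *Under Assumption 3.1, for $B\le n\le B^k$,*
$$\big(\mathbb E\|W-\Pi\|^2\big)^{1/2}\le(\log B)^C\Big(\sqrt{B/n}+N^*/n\Big).$$

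### 3.3 A Reconstruction Mechanism

**Algorithm 1.** Let $\eta=1/\log B$.

1. Form $W$, with $n=N^*\operatorname{polylog}B$ large enough that the bound of Theorem 3.2 is at most $\eta^3$.
2. By semidefinite programming, find a linear map $P$ on $B\times B$ matrices with
$$\|P-W\|\le\eta,\quad\Big\|\sum_{i,j}P(E_{ij})P(E_{ij})^\top\Big\|\le1,\quad\Big\|\sum_{i,j}P(E_{ij})^\top P(E_{ij})\Big\|\le1.$$
3. Repeat $B^C$ times. Draw a standard Gaussian matrix $G$, and let $u$ be a top left singular vector of $P(G)$. If $\langle uu^\top,W(uu^\top)\rangle\ge0.9$, add a top left singular vector of $W(uu^\top)$ to a list.
4. *(Count data only.)* For every listed vector $u$ and its negative, solve
$$\min\ \langle\mathbf 1,w\rangle\quad\text{subject to}\quad Aw\ge0,\ \ \langle u,w\rangle=1.\tag{1}$$
If an optimum exists, scale it to unit length and keep $Aw$ if it is an integer vector.

Step 4 uses only $(S,q)$. When $A$ has rank $B$, the vector $z=Aw$ ranges over the column space of $S$. Inner products are $\langle w,w'\rangle=z^\top S^+z'$, and $\mathbf 1$ corresponds to $q$. After $Au$ is rounded to a nearby rational vector in that space, (1) is a rational linear program.

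**Theorem 3.3 (Efficient Factorization).** *Under Assumption 3.1, let $N\ge N^*(\log B)^C$. Steps 1–3 run in polynomial time. With probability $1-o(1)$, every listed vector is within $O(1/\log B)$ of a column of $Q$ up to sign, and every column is approximated in this way.*

**Theorem 3.4 (Exact Label Recovery).** *For the Dirichlet partition, the following hold with probability $1-o(1)$.*

1. *If $N\ge B(\log B)^C$, then $A$ is the only nonnegative integer $N\times B$ matrix with Gram matrix $S$, up to column order. It can be computed from $(S,q)$ in time $2^{O(B)}\mathrm{poly}(N)$.*
2. *If $N\ge(B+m\sqrt B)(\log B)^C$, then Algorithm 1 computes it in polynomial time.*

## 4. Low-Degree Analysis

Let $\mathcal P_D$ be the polynomials of degree at most $D\ge1$ in the entries of $XX^\top$ and $X\mathbf 1$. Since the column order is not identifiable, we consider statistics that sum over classes:
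$$F=\sum_{b=1}^Bf(X_{1b},\dots,X_{rb}),\qquad f\in L^2.$$
Examples are the number of classes a client holds, the number that two clients share, and the $\ell_1$ distance between two count vectors.

Let $f_2$ be the $L^2$ projection of $f$ onto polynomials of degree at most two, and let $F_2$ be the corresponding sum. Then $F_2$ is an affine function of the sizes and inner products of clients $1,\dots,r$ alone. It is the baseline that an attacker must beat.

**Theorem 4.1 (Low-Degree Barrier).** *Under parts 1 and 2 of Assumption 3.1,*
$$\min_{P\in\mathcal P_D}\mathbb E(F-P)^2\ \ge\ \Big[1-(2Dr)^C\Big(\frac B{m^2}+\chi\frac N{N^*}\Big)\Big]\,\mathbb E(F-F_2)^2 .$$
*In general $\chi=1/a$. If $f-f_2$ has conditional mean zero given any one of its arguments, then one may take $\chi=1$.*

For a Dirichlet partition with fixed $a$ and $N\le B^{3/2-\varepsilon}$, no polynomial of degree $B^\delta$ improves asymptotically on $F_2$. This holds for every $f$ with $r$ fixed, where $\delta>0$ depends only on $\varepsilon$.

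For general $a$, consider the four-client overlap $F^\circ=\sum_bX_{1b}X_{2b}X_{3b}X_{4b}$. It has $F_2=0$, variance $B$ and $\chi=1$. Any exact reconstruction computes it.

**Theorem 4.2 (Threshold).** *Under Assumption 3.1:*

1. *If $N\ge N^*(\log B)^C$, some $P\in\mathcal P_{O(\log B)}$ has $\mathbb E(F^\circ-P)^2=o(B)$.*
2. *If $D^C(B/m^2+N/N^*)=o(1)$, every $P\in\mathcal P_D$ has $\mathbb E(F^\circ-P)^2\ge(1-o(1))B$.*

The proof of Theorem 4.1 bounds the correlation of any estimator with $F-F_2$ by a sum over multigraphs on the clients. For $a=1$, each additional client contributes a factor $N$, and each edge contributes $1/B$. Clients of degree two would make this sum blow up at $N=B$. In the right coordinates, every graph containing an additional client of degree below $k$ cancels exactly. Each client then costs $N/B^{k/2}$.

## 5. Consequences for Other Models

Assumption 3.1 is immediate for the last three laws below, after standardization. The thresholds hold up to logarithms when $m\ge\sqrt B(\log B)^C$.

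| Entries of the factor | Problem | $k$ | Threshold for $N$ |
|---|---|---|---|
| Dirichlet partition | Label reconstruction | 3 | $m\sqrt B$ |
| Bernoulli($a$), $a\le1/3$ | Sets from their intersection sizes | 3 | $m\sqrt B$ |
| Bernoulli($a$) times Gaussian, $a\le1/2$ | Orthogonal dictionary learning | 4 | $m^2$ |
| Uniform signs ($a=1$) | Sign factorization | 4 | $B^2$ |

In dictionary learning one observes $Y=XQ^\top$ itself. The lower bound still applies when $Q$ is Haar distributed. Averaging a polynomial in $Y$ over $Q$ does not increase its squared error. By the first fundamental theorem of invariant theory, the average is a polynomial in $XX^\top$ of no larger degree. Thus, for low-degree estimators, the sparsity limit of about $\sqrt B$ at near-linear sample size cannot be removed.

## 6. Conclusion

The Gram matrix used by Fed-CBS determines the label counts once the clients outnumber the classes by a polylogarithmic factor. Reconstruction takes polynomial time from $\tilde O(B+m\sqrt B)$ clients. When $m\gg\sqrt B$, low-degree estimators fail below that point.

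The results are asymptotic, and we have not optimized the large exponent in the running time. We claim no lower bound for $m\le\sqrt B$. Lattice methods beat low-degree bounds in some noiseless problems (Zadik et al., 2022), and whether they can do so here remains open.

## Appendix A. Proofs of Theorems 3.2, 3.3 and 3.4

In this appendix, $\lesssim$ hides constants and powers of $\log B$. We write $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$, and $x$ denotes a random row of $X$.

### A.1 The Dirichlet Partition Satisfies Assumption 3.1

Let $\sigma^2=s(1+s)$ and $\zeta=\sqrt a\,\xi=(A_{11}-as)/\sigma$. For $j\ge2$, the $j$-th cumulant of $\zeta$ is
$$a\sigma^{-j}\sum_{i\ge1}i^{j-1}\Big(\frac s{1+s}\Big)^i\le a\,(j-1)!\,2^{j/2}.$$
Summing over set partitions gives $\mathbb E\zeta^j\le a(2j)^{2j}$ for even $j$. Odd absolute moments follow by Cauchy–Schwarz.

Put $\beta=(1+2s)/\sigma\in[2,3]$. The second, third and fourth cumulants are $a$, $a\beta$ and $a(\beta^2+2)$. Hence
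$$\mathbb E\xi^3=\frac\beta{\sqrt a},\qquad \sqrt a\,\pi_2(\xi)=\frac{\zeta^2-\beta\zeta-a}{\sqrt{2+2a}}.$$
All three conditions follow with $k=3$.

### A.2 Proof of Theorem 3.2

Let $4\log B\le p=O(\log B)$. Assumption 3.1, Rosenthal's inequalities and $1/a\le B$ give, for fixed $y$,
$$\big\||x|_\infty\big\|_p\lesssim a^{-1/2},\qquad\big\||x|\big\|_p\lesssim\sqrt B,\qquad\|\langle x,y\rangle\|_p\lesssim|y|+a^{-1/2}|y|_\infty.\tag{2}$$

We also use the matrix Rosenthal inequality (Chen et al., 2012, Theorem A.1, after symmetrization). For independent symmetric matrices $Z_i$ of dimension $d\ge3$, and $p\ge2\log d$,
$$\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|_p\le C\sqrt p\,\Big\|\sum_i\mathbb EZ_i^2\Big\|^{1/2}+Cp\,\big\|\max_i\|Z_i\|\big\|_p .$$

**Lemma A.1.** *Let $\Psi$ take values in symmetric matrices of dimension at most $B$. For independent rows $x_1,\dots,x_n$ with $B\le n\le B^k$,*
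$$\Big\|\frac1n\sum_ix_ix_i^\top\otimes\Psi(x_i)-\mathbb E\big[xx^\top\otimes\Psi(x)\big]\Big\|_p\lesssim\sqrt{B/n}\;\|\Psi(x)\|_{4p}.$$

*Proof.* Let $Z=xx^\top\otimes\Psi(x)$. Then $Z^2\preceq|x|^2\|\Psi(x)\|^2\,xx^\top\otimes I$.

For a unit vector $u$, we have $\mathbb E\langle x,u\rangle^2=1$ and $\mathbb E\langle x,u\rangle^4=O(B)$. Interpolation gives $\|\langle x,u\rangle^2\|_{p/(p-1)}\le(CB)^{1/p}=O(1)$. Hölder's inequality and (2) now give $\|\mathbb EZ^2\|\lesssim B\|\Psi(x)\|_{4p}^2$.

Also $\|\max_i\|Z_i\|\|_p\le n^{1/p}\|Z\|_p\lesssim B\|\Psi(x)\|_{4p}$. Apply the matrix Rosenthal inequality and use $B/n\le\sqrt{B/n}$. ∎

If $h$ is a homogeneous polynomial of degree $k$ on $\mathbb R^B$, then
$$\mathbb Eh(x)-\int h\,d\mathcal N=\kappa\sum_bh(e_b),\tag{3}$$
because only pure $k$-th powers involve a moment that differs from the Gaussian one.

Define $T(z)=\int\langle z,y\rangle^{k-2}yy^\top d(\mu_2-\mathcal N)(y)$. For fixed $z$, apply Lemma A.1 with the scalar function $\Psi(y)=\langle z,y\rangle^{k-2}$. With (2) and (3), this gives
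$$\big\|T(z)-\kappa\operatorname{diag}(z_b^{k-2})\big\|_{4p}\lesssim\sqrt{B/n}\,\big(|z|+a^{-1/2}|z|_\infty\big)^{k-2}.\tag{4}$$
Since $|\kappa|\asymp a^{1-k/2}$, integrating over an independent row $x$ yields
$$\|T(x)\|_{4p}\lesssim a^{2-k}+\sqrt{B/n}\,B^{(k-2)/2}.$$

Now $\kappa^2W=\int xx^\top\otimes T(x)\,d(\mu_1-\mathcal N)(x)$. Condition on the second batch and apply Lemma A.1 with $\Psi=T$, followed by (3). We obtain
$$\Big\|\kappa^2W-\kappa\sum_bE_{bb}\otimes T(e_b)\Big\|_p\lesssim a^{2-k}\sqrt{B/n}+B^{k/2}/n.$$

The matrix $\kappa\sum_bE_{bb}\otimes T(e_b)-\kappa^2\Pi$ is block diagonal, with blocks $\kappa(T(e_b)-\kappa E_{bb})$. By (4) and $B^{1/p}=O(1)$, its $L^p$ norm is $\lesssim a^{2-k}\sqrt{B/n}$. Divide by $\kappa^2\asymp a^{2-k}$ and note that $a^{k-2}B^{k/2}\le N^*$. ∎

### A.3 Proof of Theorem 3.3

By Markov's inequality, $\|W-\Pi\|\le\eta$ with probability $1-o(1)$. Assume this event. The constraints in Step 2 bound operator norms of reshapings of $P$, so they are semidefinite constraints. The map $\Pi$ satisfies them, and any solution has $\|P-\Pi\|\le2\eta$.

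Fix $b$ and write $G=gE_{bb}+G'$, where $g=G_{bb}$. A Gaussian series of $B\times B$ matrices whose two variance parameters are at most one has expected norm at most $\sqrt{2\log2B}$ (Tropp, 2015, Theorem 4.1.1). Hence $\|P(G')\|\le2\sqrt{2\log2B}$ with probability at least $1/2$.

Independently, $g\ge C_1\sqrt{\log B}$ with probability $B^{-O(1)}$. For a large constant $C_1$, these two events imply $\|P(G)/g-E_{bb}\|\le0.005$. Then $|u_b|\ge0.99$, and $u$ passes the test in Step 3. With $B^C$ repetitions this happens for every $b$ with probability $1-o(1)$.

Conversely, any unit vector $u$ that passes satisfies
$$\max_bu_b^2\ge\sum_bu_b^4\ge0.9-\eta.$$
The matrix $W(uu^\top)$ is within $\eta$ of $\operatorname{diag}(u_b^2)$, whose top singular value is separated from the rest by at least $0.7$. By Wedin's perturbation theorem, the listed vector is within $O(\eta)$ of $\pm e_b$, where $b$ maximizes $u_b^2$. ∎

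### A.4 Proof of Theorem 3.4

Assume $N\ge B(\log B)^C$. Adding rows preserves the conclusions of the next two lemmas, so in their proofs we take $N\le B^2$. Write $w_{-j}$ for $w$ without its $j$-th coordinate.

**Lemma A.2.** *There is a constant $c_0\in(0,1)$ such that, with probability $1-o(1)$, every $w$ with $Aw\ge0$ satisfies $\sum_{b\ne j}w_b\ge c_0|w_{-j}|$ for all $j$. In particular, $A$ has rank $B$.*

*Proof.* Work in $\mathbb R^{B-1}$ and define
$$\|v\|_*=\max\{\langle v,t\rangle:|t|\le1,\ |t|_\infty\le\sqrt a\}.$$
Then $\|v\|_*\ge\sqrt a\,|v|$. Choose a maximizer $t$ with $t_bv_b\ge0$ for all $b$.

For a constant $\lambda>0$, Taylor expansion in $x_b$ gives
$$\mathbb E\big[x_b\sin(\lambda\langle x,t\rangle)\big]=\lambda t_b\,\mathbb E\cos\big(\lambda\langle x_{-b},t_{-b}\rangle\big)+O(\lambda^2t_b^2\,\mathbb E|\xi|^3).$$
The expected cosine is at least $1-\lambda^2/2$, and $|t_b|\,\mathbb E|\xi|^3=O(1)$. Take $\lambda$ small, multiply by $v_b$ and sum. This gives $\mathbb E|\langle x,v\rangle|\ge(\lambda/2)\|v\|_*$. Since $\langle x,v\rangle$ is centered, its negative part satisfies $\mathbb E\langle x,v\rangle_-\ge2c_0\|v\|_*$ with $c_0=\lambda/8$.

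Take $n\ge B$ independent rows and let $R=\sum_i\epsilon_ix_i$ with independent random signs. Symmetrization, the contraction principle and Rosenthal's inequality give
$$\mathbb E\sup_{\|v\|_*\le1}\Big|\frac1n\sum_i\langle x_i,v\rangle_--\mathbb E\langle x,v\rangle_-\Big|\le\frac4n\,\mathbb E\max\big(|R|,\,a^{-1/2}|R|_\infty\big)\lesssim\sqrt{B/n}.$$
So a block of $B\operatorname{polylog}B$ rows satisfies, with probability at least $1/2$,
$$\frac1n\sum_i\langle x_i,v\rangle_-\ge c_0\sqrt a\,|v|\quad\text{for all }v.\tag{5}$$

With probability $1-o(1)$, every column of $A$ has at least $N/200$ zeros. Fix $j$ and condition on column $j$. The rows where it vanishes still have i.i.d. entries in the other columns. Split these rows into $\lceil2\log_2B\rceil$ blocks. Some block satisfies (5) except with probability $B^{-2}$, so we may take a union bound over $j$.

On such a block, $Aw\ge0$ implies $\langle x_i,w_{-j}\rangle\ge-\mu\sum_{b\ne j}w_b$, where $\mu=\sqrt{as/(1+s)}\le\sqrt a$. Comparing with (5) proves the inequality. If $Aw=0$, applying it to $\pm w$ shows that $w=0$. ∎

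**Lemma A.3.** *With probability $1-o(1)$, the only unit vectors $w$ with $Aw\in\mathbb Z^N$ are $\pm e_1,\dots,\pm e_B$.*

*Proof.* With probability $1-o(1)$, $A$ has rank $B$ and all $q_n\le B^5$. On this event, let $w$ be a counterexample, with support $J$ of size $t$. Its nonzero coordinates are all nonintegers. It is determined by $t$ rows that are linearly independent on $J$, together with their integer inner products with $w$. There are $B^{O(t)}$ choices of $J$, the row indices and these integers.

Fix one choice and condition on the chosen rows, which fixes $w$. A count equals $0$ with probability at least $a/200$, and likewise for $1$. Its law is therefore a mixture that gives weight $a/100$ to the uniform law on $\{0,1\}$.

If some coordinate in $J$ of a fresh row uses this component, the row's inner product with $w$ is a noninteger with probability at least $1/2$. Each fresh row thus rejects $w$ with probability at least $\frac12(1-e^{-at/100})\ge ct/B$, for an absolute $c>0$. The union bound is
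$$\sum_{t=1}^BB^{O(t)}e^{-ct(N-B)/B}=o(1).\qquad∎$$

We now prove the theorem. Any other factor of $S$ with $B$ columns is $AQ$ for an orthogonal $Q$. If it is integral and nonnegative, Lemma A.3 makes $Q$ a permutation. This proves uniqueness. It also shows that Step 4 keeps only columns of $A$.

Suppose $|u-e_j|\le c_0/4$. By Lemma A.2, every feasible point of (1) satisfies
$$\langle\mathbf 1,w\rangle\ge w_j+c_0|w_{-j}|\ge\frac1{u_j}+\frac{c_0}2|w_{-j}|.$$
Hence $e_j/u_j$ is the unique optimum, and Step 4 returns column $j$. Running Step 4 on a constant-mesh net of the unit sphere proves part 1.

For part 2, factor $S$ to get $AQ^\top$, and solve $AQ^\top w=q$ to get $Q\mathbf 1$. These two quantities determine $Y=XQ^\top$. Theorem 3.3 then supplies a suitable $u$ for every $j$. ∎

## Appendix B. Proofs of Theorems 4.1 and 4.2

Since $F_2\in\mathcal P_1$, we may replace $f$ by $f-f_2$ and normalize. Thus $\mathbb Ef^2=1$, $f$ is orthogonal to all quadratics, and $\mathbb EF^2=B$. Put
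$$\gamma=\frac1{a\sqrt B},\qquad\rho=Na^2\gamma^k,\qquad\mathrm{Corr}^2=\sup_{P\in\mathcal P_D}\frac{(\mathbb E\,FP)^2}{B\,\mathbb EP^2}.$$
Theorem 4.1 is vacuous unless $m\ge\sqrt B$, in which case $\rho=N/N^*$. We must show that
$$\mathrm{Corr}^2\le(2Dr)^C(\gamma^2+\chi\rho).$$
We may assume that the right side is below one. In particular, $D\le B/2$.

In Sections B.1–B.4, $x\in\mathbb R^N$ denotes a random *column* of $X$. Clients $1,\dots,r$ are called *targets*.

### B.1 A Dual Certificate

The *features* $\phi_e$ are the single-client functions $\pi_1(x_i),\pi_2(x_i)$ and the pair functions $x_ix_j$ for $i<j$. They are centered and orthonormal. Together with the constant, they span the quadratics in $x$. Hence $\mathcal P_D$ consists of the polynomials of degree at most $D$ in the sums $\Phi_e=\sum_b\phi_e(X_{\cdot b})$.

Let $V(e)$ be the set of clients in feature $e$, and let $|e|=|V(e)|$. For a multiset $G$ of features, write:

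- $|G|$ for its size, and $G!$ for the product of the factorials of its multiplicities;
- $V(G)$ for its set of clients;
- $\deg G=\sum_{e\in G}|e|$.

All series below are formal, so no convergence is needed. Define
$$Z(\theta)=\mathbb Ee^{\theta\cdot\phi},\qquad\langle h\rangle_\theta=\frac{\mathbb E[he^{\theta\cdot\phi}]}{Z(\theta)},\qquad c_e(\theta)=\langle\phi_e\rangle_\theta.$$
Since $c=\theta+O(\theta^2)$, this change of variables is invertible. There are therefore unique coefficients $f_G$ with
$$\langle f\rangle_\theta=\sum_Gf_G\,c(\theta)^G.\tag{6}$$

**Lemma B.1.** $\displaystyle\mathrm{Corr}^2\le B\sum_{|G|\le D}f_G^2\,(2D/B)^{|G|}$.

*Proof.* For $G=\{e_1,\dots,e_\ell\}$, let
$$U_G=\sum_{b_1,\dots,b_\ell\text{ distinct}}\ \prod_{i=1}^\ell\phi_{e_i}(X_{\cdot b_i}).$$
Write $(B)_\ell=B(B-1)\cdots(B-\ell+1)$. Because the columns are independent, the $U_G$ are orthogonal, with $\mathbb EU_G^2=G!\,(B)_\ell$. For the same reason,
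$$\mathbb E[U_Ge^{\theta\cdot\Phi}]=(B)_\ell\,c(\theta)^GZ(\theta)^B,\qquad\mathbb E[Fe^{\theta\cdot\Phi}]=B\langle f\rangle_\theta Z(\theta)^B.$$

Set $U=B\sum_{|G|\le D}f_GU_G/(B)_{|G|}$. By (6), the series $\mathbb E[(F-U)e^{\theta\cdot\Phi}]$ has no terms of degree at most $D$. So $\mathbb E\,FP=\mathbb E\,UP$ for all $P\in\mathcal P_D$, and Cauchy–Schwarz gives $\mathrm{Corr}^2\le\mathbb EU^2/B$. Finally, $G!\le D^\ell$ and $(B)_\ell\ge(B/2)^\ell$. ∎

### B.2 Exact Cancellations

View $G$ as a multigraph in which single-client features are loops. The degree $d_i$ of client $i$ counts each incident pair feature once and each loop twice. Thus $\sum_id_i=2|G|$.

**Lemma B.2.** *Suppose $f_G\ne0$. Then:*

1. *$|G|\ge2$.*
2. *Every non-target $w\in V(G)$ has $d_w\ge k$.*
3. *The degrees of the targets sum to at least two. If $\mathbb E[f\mid x_i]=0$ for all $i$, then $V(G)$ contains at least two targets.*

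*Proof.* Part 1 holds because $f$ is orthogonal to the constant and to every feature.

For a client $w$, let $\theta^{(w)}$ and $c^{(w)}$ be the variables of the features that involve $w$. When $\theta^{(w)}=0$, the variable $x_w$ keeps its original law and stays independent of the rest. Hence $c^{(w)}=0$. The change of variables restricts to an invertible one on the remaining features. Therefore $\theta^{(w)}$, as a series in $c$, vanishes when $c^{(w)}=0$.

*Part 2.* Multiply the pair variables in $c^{(w)}$ by an indeterminate $t$, and the loop variables by $t^2$. Then $c^G$ acquires the factor $t^{d_w}$, and $\theta^{(w)}=O(t)$. The part of $\theta\cdot\phi$ that involves $w$ has the form
$$x_wL+\lambda\,\pi_2(x_w),$$
where $L$ is affine in the other coordinates and both $L$ and $\lambda$ are $O(t)$. Orthonormality gives $\langle\pi_2(x_w)\rangle_\theta=\lambda+O(t^2)$. The left side is a loop variable, so in fact $\lambda=O(t^2)$.

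It follows that the coefficient of $t^j$ in $\exp(x_wL+\lambda\pi_2(x_w))$ has degree at most $j$ in $x_w$. Modulo $t^k$, we may therefore integrate out $x_w$ as if it were standard Gaussian.

That Gaussian integral is the exponential of a quadratic in $L$, and hence of a quadratic in the other coordinates. This quadratic can be absorbed into the other parameters and the normalization. So there is a $\theta'$ with $\theta'^{(w)}=0$ such that
$$\langle h\rangle_\theta\equiv\langle h\rangle_{\theta'}\pmod{t^k}$$
for every $h\in L^2$ that does not depend on $x_w$.

Taking $h=\phi_e$ gives $c_e(\theta')\equiv c_e$ whenever $w\notin V(e)$. Taking $h=f$ and using (6) then gives
$$\sum_Gf_G\,t^{d_w}c^G\equiv\sum_{G:\,w\notin V(G)}f_G\,c^G\pmod{t^k}.$$
Thus $f_G=0$ when $0<d_w<k$.

*Part 3.* If the variables of all targets vanish, then $\langle f\rangle_\theta=\mathbb Ef=0$. So $G$ contains a target.

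If the variables of all targets except $i$ vanish, then $\langle f\rangle_\theta=\langle\bar f(x_i)\rangle_\theta$, where $\bar f=\mathbb E[f\mid x_i]$. The function $\bar f$ is orthogonal to $1,\pi_1,\pi_2$. This series therefore has order at least two in $\theta^{(i)}$, and hence in $c^{(i)}$. It vanishes identically if $\bar f=0$. ∎

### B.3 Size of the Coefficients

For a set $J$ of clients, let $\omega(J)$ count each target as $1/2$ and each other client as $1$.

**Lemma B.3.** *For $1\le|G|\le D$,*
$$|f_G|\le(2D)^{C|G|}\,a^{\omega(V(G))-\deg(G)/2}.$$

*Proof.* Set to zero all variables that involve a client outside $V(G)$. By the observation in Section B.2, this does not change $f_G$. At most $8D^2$ features remain. Rescale by
$$\zeta_e=a^{|e|/2}\phi_e,\qquad\vartheta_e=a^{-|e|/2}\theta_e,\qquad y_e=a^{-|e|/2}c_e.$$
Then $\theta\cdot\phi=\vartheta\cdot\zeta$ and
$$y_e=a^{-|e|}\langle\zeta_e\rangle_\theta=\vartheta_e+R_e(\vartheta),$$
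where $R_e$ has only terms of degree at least two.

Factor expectations over clients and apply Hölder's inequality with Assumption 3.1. For some $L_0=(2D)^C$ and all $|H|\le D+1$, this gives
$$|\mathbb E\zeta^H|\le a^{|V(H)|}L_0^{|H|},\qquad|\mathbb Ef\zeta^H|\le a^{\omega(V(H))}L_0^{|H|}.\tag{7}$$
In the first bound, a client that occurs only once contributes zero. In the second, we apply Cauchy–Schwarz to the factor involving the targets, which is why they have weight $1/2$.

For a series $h$ with coefficients $h_H$, a set $J$ of clients and $\tau>0$, define
$$\|h\|_{J,\tau}=\sum_{|H|\le D}|h_H|\,a^{-\omega(V(H)\setminus J)}\,\tau^{|H|}.$$
Since $a\le1$ and $\omega$ is subadditive under unions,
$$\|hh'\|_{J\cup J',\tau}\le\|h\|_{J,\tau}\|h'\|_{J',\tau},\qquad\|h\|_{J,\tau}\le a^{-\omega(J'\setminus J)}\|h\|_{J',\tau}.$$
Applying these two inequalities to each monomial of $h$ gives a composition rule. If the series $g_e$ have no constant term, then
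$$\|g_e\|_{V(e),\tau'}\le\tau\ \text{ for all }e\quad\Longrightarrow\quad\|h\circ g\|_{J,\tau'}\le\|h\|_{J,\tau}.\tag{8}$$

Take $\tau_0=1/(32D^2L_0)$, and regard everything as a series in $\vartheta$. By (7), $\|Z-1\|_{\emptyset,\tau_0}\le\sum_{j\ge1}4^{-j}$, so $\|1/Z\|_{\emptyset,\tau_0}\le2$. Applying (7) to the numerators gives
$$\|y_e\|_{V(e),\tau_0}\le4L_0,\qquad\|\langle f\rangle_\theta\|_{\emptyset,\tau_0}\le4.$$
With $\tau=\tau_0^2/(8L_0)$, it follows that
$$\|R_e\|_{V(e),\tau}\le4L_0(\tau/\tau_0)^2=\tau/2.$$

The inverse series $\vartheta(y)$ is obtained by iterating $\vartheta\leftarrow y-R(\vartheta)$ from zero. Each iteration fixes one more degree. By (8) and induction, every iterate satisfies $\|\vartheta_e\|_{V(e),\tau/2}\le\tau$.

One more use of (8) shows that $\langle f\rangle_\theta$, as a series in $y$, has $\|\cdot\|_{\emptyset,\tau/2}$-norm at most $4$. Its coefficient of $y^G$ is $a^{\deg(G)/2}f_G$, which proves the lemma. ∎

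### B.4 Proof of Theorem 4.1

Consider $G$ with $f_G\ne0$ and $|G|=\ell\le D$. Suppose it contains $v$ targets and $u$ other clients. By Lemma B.3, its term in Lemma B.1 is at most
$$(2D)^{C\ell}B^{1-\ell}a^{v+2u-\deg G}=(2D)^{C\ell}\,\gamma^{2\ell-2}a^{2u}\cdot a^{v-2+(2\ell-\deg G)}.$$

We have $\deg G\le2\ell$, and $v\ge1$ by Lemma B.2. The last factor is bounded as follows.

- If $v\ge2$, it is at most $1$.
- If $v=1$ and $u=0$, then $\deg G=\ell\ge2$, so it is again at most $1$.
- If $v=1$ and $u\ge1$, it is at most $1/a$. This case does not occur when all $\mathbb E[f\mid x_i]$ vanish.

The factor is thus at most $\chi$ when $u\ge1$, and at most $1$ when $u=0$.

There are at most $N^u\big(2(r+2D)^2\big)^\ell$ multisets with given $\ell$ and $u$. By Lemma B.2, the integer $j=2\ell-2-ku$ is nonnegative, and $j\ge2$ when $u=0$. Moreover,
$$(Na^2)^u\gamma^{2\ell-2}=\rho^u\gamma^j,\qquad\ell=1+(j+ku)/2.$$
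Hence, for some $L_1=(2Dr)^{C'}$ with $C'$ depending only on $K$,
$$\mathrm{Corr}^2\le L_1\sum_{j\ge2}(L_1^{1/2}\gamma)^j+\chi L_1\sum_{u\ge1}\sum_{j\ge0}(L_1^{k/2}\rho)^u(L_1^{1/2}\gamma)^j.$$
For large $C$, our assumption $(2Dr)^C(\gamma^2+\chi\rho)<1$ makes both ratios at most $1/2$. Summing the geometric series gives $\mathrm{Corr}^2\le(2Dr)^C(\gamma^2+\chi\rho)$. The minimum squared error equals $(1-\mathrm{Corr}^2)\,\mathbb EF^2$, which completes the proof. ∎

### B.5 Proof of Theorem 4.2

Part 2 is Theorem 4.1 with $r=4$ and $\chi=1$.

For part 1, let $x_1,\dots,x_4$ be the first four rows of $X$, and let $\ell=\lceil\log B\rceil$. Build independent copies $W_1,\dots,W_\ell$ from disjoint batches of the other rows. By Theorem 3.2, we can arrange that $(\mathbb E\|W_i-\Pi\|^2)^{1/2}\le\epsilon=(\log B)^{-3}$. Set
$$P=(x_1\otimes x_2)^\top W_1\cdots W_\ell\,(x_3\otimes x_4).$$
This is an orthogonally invariant polynomial of degree at most $2k\ell+4$ in the rows. By the first fundamental theorem of invariant theory, $P\in\mathcal P_{k\ell+2}$.

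Since $F^\circ=(x_1\otimes x_2)^\top\Pi\,(x_3\otimes x_4)$, independence gives
$$\mathbb E(P-F^\circ)^2=\mathbb E\|W_1\cdots W_\ell-\Pi\|_F^2.$$
Write each $W_i$ as $\Pi+(W_i-\Pi)$ and expand the product. Every term containing $\Pi$ has rank at most $B$, and the one remaining term has rank at most $B^2$. Minkowski's inequality and the independence of the batches yield
$$\big(\mathbb E(P-F^\circ)^2\big)^{1/2}\le\sqrt B\,\big((1+\epsilon)^\ell-1\big)+B\epsilon^\ell=o(\sqrt B).\qquad∎$$
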